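# WHAT MUST BE REMEMBERED IN NETWORK CHANGE-POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network stream that is read once must be compressed before its change has been noticed. We determine how many bits are needed to localize one change in independent Bernoulli networks, for an arbitrary set of possible jumps. Let $r_t(u)$ be the least dimension of a fixed linear representation that retains signal $1/u$ from every jump missed by a suitably chosen test on $t$ snapshots. The memory required for expected error $u$ is $\sup_t t\,r_t(u)/u$. This holds up to a constant factor in the error, logarithmic factors in the memory, and an additive term $d$, the number of edges or supplied edge cells. We assume a horizon $T\gtrsim ud$, edgewise jumps of at most one eighth of the density bound, and a density bound that allows a constant expected number of edges per cell in $u$ steps. The lower bound covers every nonlinear, adaptive encoder. For weak jumps and up to logarithms, matching the offline error takes $d^{3/2}$ bits in one pass, while $d$ bits suffice in two. The emergence of two hidden communities on $n$ vertices takes $n^3$ bits, as many as an unrestricted change.

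## 1 INTRODUCTION

Anonymous (2027) asks when compressing a dynamic network helps to localize its change. For $T$ snapshots, edge probabilities at most $\rho$, Frobenius jump $\delta$ and $d$ supplied cells, that paper obtains, up to logarithms, the minimax error

$$\min\left\{T,\ \frac{\rho}{\delta^2}+\frac{d\rho^2}{T\delta^4}\right\}.\tag{1}$$

It judges a linear representation by its dimension and by the signal it retains. It leaves open what learned or nonlinear encoders can gain.

In a long sequence the first term of (1) dominates, so structure no longer improves the error. The reason to compress is then storage. We ask how little can be stored, and which encoder stores it.

The difficulty is one of timing. The snapshots that date the change pass by before the change can be detected. An algorithm must therefore keep a record of its recent past at all times. Keeping a $q$-dimensional summary of the last $t$ steps at time resolution $u$ costs about $tq/u$ numbers. Under the conditions of Section 2, we prove that this accounting is exact for every structure. Up to logarithms and an additive $d$, the memory needed for error of order $u$ is

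$$\mathcal M(u)=\sup_{t\ge1}\ \frac tu\,r_t(u),\tag{2}$$

where $r_t(u)$ is the dimension needed to retain the jumps that are still undetected after $t$ steps. The definition of $r_t(u)$ involves only fixed-sample tests and fixed linear maps.

**Contributions.** Theorems 2 and 4 are the two halves of (2). They need no convexity, symmetry or product form for the set of jumps. Corollary 5 gives explicit memory–error curves for weak jumps with supplied cells, hidden communities or sparse support. Corollary 6 treats every weak jump known up to vertex relabeling, and shows that either degrees or a random sketch is an optimal record. The lower bound rests on two general results. Proposition 7 extracts learned linear representations from any accurate algorithm. Proposition 8 replaces them by one fixed representation and one test.

**Related work and scope.** Offline localization is studied by Wang et al. (2021), Wang & Shao (2023) and Anonymous (2027), without memory constraints. Chen et al. (2022) and Moen (2025) construct online detectors with small storage. Moen's multiscale grid attains near-optimal detection delay for a mean change with $O(d\log T)$ stored numbers. Our alarms are also multiscale, and our lower bound shows that optimal dating can require polynomially more storage.

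Memory lower bounds are known for testing stationary streams (Dagan & Shamir, 2018; Diakonikolas et al., 2019; Garg et al., 2026), including superlinear bounds for Gaussian mixtures (arXiv:2612.42591). In our problem, testing needs only about $d$ bits. The additional cost comes from the unknown time of the change.

We borrow several tools. Conditioning on later inputs comes from augmented indexing (Miltersen et al., 1998), and summing information over pairs of times follows Braverman et al. (2020). Barnes et al. (2020) bound the trace of a Fisher information matrix by a number of bits. Revealing bits along a random path is in the spirit of Eldan & Gross (2022).

## 2 MODEL AND UNDETECTED DIMENSION

Let $n\ge4$, $D=\binom n2$ and $0<\rho\le1/2$. A supplied partition divides the edges into $d$ cells of sizes $N_b\ge N_{\min}$. Without side information the cells are single edges and $d=D$.

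The snapshots $Y_1,\dots,Y_T\in\{0,1\}^D$ have independent entries. Their mean is $p_1$ up to time $\tau$ and $p_2=p_1+\Delta$ afterwards. Both means are unknown, lie in $[0,\rho]^D$ and are constant on cells. We assume $\eta T\le\tau\le(1-\eta)T$ for a fixed $\eta\in(0,1/2)$. Put

$$X_{t,b}=\frac1{\sqrt{N_b\rho}}\sum_{e\in b}Y_{t,e},\qquad \theta_b=\sqrt{N_b/\rho}\;\Delta_b .$$

Then $\operatorname{Cov}(X_t)\preceq I$, the mean of $X_t$ jumps by $\theta$, and $\|\theta\|^2=\delta^2/(2\rho)$ with $\delta^2=2\|\Delta\|^2$. A *structure* is any nonempty set $\Theta\subset\mathbb R^d$ of jumps satisfying $\|\Delta\|_\infty\le\rho/8$.

An *$S$-bit one-pass algorithm*, $S\ge1$, has states $M_t=f_t(M_{t-1},Y_t,\omega)\in\{0,1\}^S$ and output $\widehat\tau=f(M_T,\omega)$. The maps are arbitrary and may depend on $\Theta,\rho,T,\eta$. The random seed $\omega$ is independent of the data and is not charged. The *risk* is the supremum of $\mathbb E|\widehat\tau-\tau|$ over $p_1$, $\tau$ and $\theta\in\Theta$. Write $\mathfrak R(S)$ for the infimum of the risk over such algorithms.

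Throughout, $L=\log(nT)$. Constants $c,C$ are universal, and $c_\eta,C_\eta$ depend only on $\eta$. We consider integer target errors $u$ satisfying, for sufficiently large constants,

$$u\|\theta\|^2\ge1\ \text{ on }\Theta,\qquad u\min\{1,N_{\min}\rho\}\ge C,\qquad T\ge C_\eta ud.\tag{3}$$

The first condition keeps $u$ above the order of the offline error. The second is an aggregation condition at time scale $u$. The third places us where the first term of (1) dominates.

Let $P_\theta^t$ be the law of $t$ independent snapshots with mean $\rho/2+\Delta$. A *test* is a possibly randomized rule that rejects with probability at most $1/4$ under $P_0^t$. It *detects* $\theta$ if it rejects with probability at least $3/4$ under $P_\theta^t$.

A *representation* is a matrix $0\preceq H\preceq I$. For $H=F^\top F$, the retained signal is $\theta^\top H\theta=\|F\theta\|^2$. We measure dimension by $\operatorname{tr}H$, which equals the rank when $H$ is a projection.

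**Definition (Undetected dimension).** A test $\psi$ on $t$ snapshots and a representation $H$ form a *$(t,u)$-admissible pair* if, for every $\theta\in\Theta$,

$$\psi\text{ detects }\theta\qquad\text{or}\qquad\theta^\top H\theta\ge1/u .$$

Let $r_t(u)$ be the infimum of $\operatorname{tr}H$ over these pairs, and define $\mathcal M(u)$ by (2).

**Proposition 1** (Elementary bounds)**.** *Suppose $u\ge1$ and $u\|\theta\|^2\ge1$ on $\Theta$.*

*(a) Let $\Pi$ be an orthogonal projection of rank $q$ with $u\|\Pi\theta\|^2\ge1$ on $\Theta$, for example $\Pi=I$. Then $r_t(u)\le q$, one test on $\lceil Cu\sqrt q\rceil$ snapshots detects all of $\Theta$, and $\mathcal M(u)\le Cq^{3/2}$.*

*(b) If $\|\theta\|=\kappa$ on $\Theta$ and one test on $W$ snapshots detects all of $\Theta$, then $\mathcal M(u)\le dW/(u^2\kappa^2)$.*

*(c) If a prior $\pi$ on $\Theta$ has $\mathrm{TV}(\mathbb E_\pi P_\theta^t,P_0^t)\le1/4$, then every $(t,u)$-admissible pair has $\mathbb E_\pi\theta^\top H\theta\ge1/(3u)$.*

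## 3 ONE-PASS LOCALIZATION AND MINIMAX MEMORY

**Theorem 2** (Upper bound for every structure)**.** *Under (3), there is a one-pass algorithm with risk at most $C_\eta u$ that uses at most*

$$C_\eta L^4\{\mathcal M(u)+d\}$$

*bits.*

**Proof mechanism.** For each dyadic $t$, the algorithm takes a nearly optimal $(t,u)$-admissible pair. It runs the test as an alarm. It also keeps a sliding record, of length about $t$ and resolution $u$, of a linear sketch built from $H$. The first alarm freezes all records. A jump first detected at scale $2t$ is retained at scale $t$, so one frozen record both covers the change and retains it. The ends of the stream supply the direction in which to read that record (Appendix B).

A second pass removes the need for records.

**Proposition 3** (Two passes)**.** *Under (3), an algorithm that reads the stream twice attains risk $C_\eta u$ with $CdL$ bits.*

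Our main result is that no one-pass algorithm substantially improves on Theorem 2.

**Theorem 4** (Lower bound for every structure)**.** *Under (3), every $S$-bit one-pass algorithm with risk at most $cu$ satisfies*

$$S+d\ \ge\ c\,\mathcal M(u)/L^5 .$$

*This holds even if the first regime is known to be Erdős–Rényi with edge probability $\rho/2$.*

Thus, under (3) and for budgets $S\ge d$, the function $\mathcal M$ determines the memory–error curve up to constants in the error and logarithms in the memory. In this range, a recurrent network or an encoder trained on the stream can gain no more than those factors over fixed linear sketches and an alarm.

## 4 WHAT SUPPLIED AND HIDDEN STRUCTURE PROVIDE

In this section every jump has norm $\kappa$, and jumps are *weak*:

$$\kappa^2\le c\min\{1,N_{\min}\rho\}.\tag{4}$$

At constant density, (4) only says that the offline error scale $\kappa^{-2}$ exceeds a large constant.

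Table 1: Canonical structures. The amplitude $a$ is fixed by $\|\theta\|=\kappa$. All rows but the first have $d=D$. The detection time is $z_*/\kappa^2$ up to a logarithm.

| Structure | Possible jumps | $z_*$ | Order of $S_*=dz_*$ |
|---|---|---|---|
| $d$ supplied cells | all cell-constant jumps | $\sqrt d$ | $d^{3/2}$ |
| Unrestricted | all jumps | $n$ | $n^3$ |
| Two hidden communities | $\Delta_{ij}=a\sigma_i\sigma_j$, $\sigma\in\{\pm1\}^n$ | $n$ | $n^3$ |
| The same on $k\ge2$ hidden vertices | $\sigma\in\{0,\pm1\}^n$ with $k$ nonzero entries | $k$ | $n^2k$ |
| $k\le n$ hidden edges | $k$ entries equal to $\pm a$, the rest zero | $k$ | $n^2k$ |

**Corollary 5** (Explicit curves)**.** *Take a structure from Table 1 satisfying (4), and put*

$$u_S=\kappa^{-2}\left(1+\sqrt{S_*/S}\right).$$

*If $S\ge d$ and $T\ge C_\eta du_S$, then $\mathfrak R(C_\eta SL^5)\le C_\eta u_S$ and $\mathfrak R(S)\ge c\,u_{SL^5}$.*

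Up to logarithms, $S_*$ is the memory at which one pass matches the offline error. In the first row, an algorithm limited to about $d$ bits loses a factor $d^{1/4}$.

Supplied and hidden structure act differently. Supplied cells reduce both the dimension of the record and its length. The hidden structures of Table 1 can reduce only its length. A two-community jump has an $n$-bit description, yet dating it optimally takes about $n^3$ bits. Supplying the labels gives at most two cells and polylogarithmic memory.

The next result covers every pattern whose shape is known and whose position is not. Let $\Pi_{\deg}$ project onto the row space of the unsigned vertex–edge incidence matrix.

**Corollary 6** (Degrees or a random sketch)**.** *Let $d=D$, and let $\Theta$ consist of all vertex relabelings of one jump $\theta$ satisfying (4). Let $W$ be the least number of snapshots on which one test detects all of $\Theta$. Put $\kappa_{\deg}=\|\Pi_{\deg}\theta\|$ and*

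$$u_S=\min\left\{\frac1{\kappa_{\deg}^2},\ \frac1{\kappa^2}+\sqrt{\frac{DW}{S\kappa^2}}\right\}.$$

*If $S\ge D$ and $T\ge C_\eta Du_S$, then $\mathfrak R(C_\eta SL^4)\le C_\eta u_S$ and $\mathfrak R(S)\ge c\,u_{SL^5}$.*

The first term comes from recording degrees. The second comes from a random sketch that ignores the pattern. Apart from $\kappa$ and $\kappa_{\deg}$, the shape of the pattern matters only through how soon it can be detected.

## 5 NONLINEAR MEMORIES AND LEARNED REPRESENTATIONS

We now state the two results behind Theorem 4. The first follows one block of snapshots as it ages in memory. What the state remembers about that block defines a linear representation, which depends on the later data and can only shrink.

Under $Q_\theta$, let $\Xi_0,\dots,\Xi_{m-1}$ be independent blocks of $\ell$ snapshots. The snapshots in $\Xi_0$ have mean $\rho/2+2\Delta$, and all others have mean $\rho/2+\Delta$. Write $\mathbb E_0$ for expectation when $\theta=0$.

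**Proposition 7** (Linearization)**.** *Let $\ell N_{\min}\rho\ge1$ and $m\ell\le c_\eta T$. Suppose an $S$-bit one-pass algorithm has risk at most $\ell/8$ when $p_1\equiv\rho/2$. Then there are matrices $I\succeq H_0\succeq\dots\succeq H_{m-1}\succeq0$, with $H_a$ a function of $\Xi_0,\dots,\Xi_a$ alone, such that*

$$\sum_{a<m}\mathbb E_0\operatorname{tr}H_a\le CL^2S,\qquad Q_\theta\left\{\theta^\top H_{m-1}\theta\ge\frac{2^{-10}}\ell\right\}\ge\frac1{64}\quad\text{for all }\theta\in\Theta.\tag{5}$$

These matrices may turn towards $\theta$ as data arrive. The second result says that they cannot profit from doing so unless the change is detectable.

**Proposition 8** (Freezing)**.** *Let $Z_1,\dots,Z_K$ be finite-valued and independent under each law $Q_\theta$, including $Q_0$. Let $I=G_0\succeq G_1\succeq\dots\succeq G_K\succeq0$ be $d\times d$ matrices, with $G_k$ a function of $Z_1,\dots,Z_k$. Put*

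$$\overline G=\sum_{k=0}^K2^{k-K}\,\mathbb E_0G_k .$$

*For $x\ge1$ there is a rule, using at most $CKx2^{K-k}$ independent copies of each $Z_k$, that rejects with probability at most $Kde^{-x}$ under $Q_0$ and satisfies*

$$Q_\theta\{\theta^\top G_K\theta\ge y\}\le2\,Q_\theta\{\text{reject}\}+\frac{3\,\theta^\top\overline G\theta}y\qquad\text{for all }\theta\text{ and }y>0.\tag{6}$$

We will take $Z_k$ to contain about $2^k$ blocks. The rule then uses many copies of the short segments and few copies of the long ones. Its total length exceeds that of a single path by only logarithmic factors.

## 6 DISCUSSION

Retained signal and dimension were introduced to compare given linear summaries. Combined with detection time, they also describe the limits of all one-pass encoders in the regime (3). They give a design rule as well: use knowledge of hidden structure to build a fast alarm, and keep a linear sketch of the data for as long as that alarm may take.

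**Limitations.** The characterization is silent below $d$ bits, where computing the alarm can itself be the obstacle. It does not cover horizons $T\ll ud$, or the regime $uN_{\min}\rho\ll1$, where edge lists can be cheaper than sums. The logarithms are not optimized. The algorithm knows $\Theta$, and only the state kept between snapshots is charged, so its tests need not be computationally efficient. We treat one change and independent edges.

## A ELEMENTARY BOUNDS AND SIMULATION

### A.1 Proof of Proposition 1

(a) Taking $H=\Pi$ gives $r_t(u)\le q$. Let $V_1,V_2$ be the sums of $\Pi(X_i-\mathbb E_0X_i)$ over two disjoint runs of $w$ snapshots. Then $\langle V_1,V_2\rangle$ has mean $w^2\|\Pi\theta\|^2$ and variance at most $qw^2+2w^3\|\Pi\theta\|^2$. By Chebyshev's inequality, rejecting above $2w\sqrt q$ is a test, and it detects all of $\Theta$ once $w\ge Cu\sqrt q$. Hence $r_t(u)=0$ for $t\ge2w$.

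(b) Use $H=I/(u\kappa^2)$ for $t<W$ and $H=0$ for $t\ge W$.

(c) The test rejects with probability at most $1/2$ under the mixture. The detected jumps therefore have prior mass at most $2/3$, and all others have $\theta^\top H\theta\ge1/u$. □

### A.2 Removing the baseline and doubling the jump

We use Theorem 2 of Nacu & Peres (2005). If $f$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then an $f(y)$-coin can be simulated exactly from coins of unknown bias $y$ in that interval. The number of coins used has an exponential tail. The tail is uniform in $y$ by compactness, because the likelihood ratio of $j$ tosses at sufficiently close biases is at most $(1+\varepsilon)^j$.

**Lemma 9** (Simulation)**.** *Let $\gamma\in\{1,2\}$ and $tN_{\min}\rho\ge1$. Let $p,p'\in[0,\rho]^D$ be unknown and cell-constant, with $\|p'-p\|_\infty\le\rho/8$. From the total cell counts of $\lceil CL\rceil t$ snapshots with mean $p$, and of as many with mean $p'$, one can generate $t$ independent snapshots with mean $\rho/2+\gamma(p'-p)$, up to total variation error $10^{-4}$.*

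*Proof.* Work in one cell. Arranging each count in uniformly random order recovers independent input bits.

Read a Poisson$(1/\rho)$ number of $p$-bits and toss a fair coin. The probability of all zeros and heads is $y=e^{-p/\rho}/2\in[1/(2e),1/2]$. The function $f(y)=1/4-\log(2y)/2$ then gives a coin of bias $1/4+p/(2\rho)$. Do the same for $p'$.

A fair choice between the second coin and the negation of the first has bias $y'=1/2+(p'-p)/(4\rho)\in[15/32,17/32]$. The function $1/2+4\gamma(y'-1/2)$ gives a final coin of bias $1/2+\gamma(p'-p)/\rho$. Each output bit is a fresh final coin with probability $\rho$ and is zero otherwise. It has the required mean.

A stopped sum of i.i.d. costs has an exponential tail if the costs and their number both do. Hence the number of input bits per final coin, multiplied by $\rho$, has a universal exponential tail. For $x\ge1$, with probability at least $1-2e^{-x}$, the $k=tN_b$ outputs require at most $C(k\rho+x)$ final coins and at most $C(k+x/\rho)\le Cxk$ input bits. Take $x=\log(2\cdot10^4d)$, output zeros if the input runs out, and sum over cells. □

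## B PROOF OF THE UPPER BOUND

**Levels.** Put $t_k=2^ku$. By Proposition 1(a), there is $K\ge1$ with $2^K\le C\sqrt d$ and a test $\psi_K$ on $t_K$ snapshots that detects all of $\Theta$. For $1\le k<K$, choose a $(t_k,u)$-admissible pair $(\psi_k,H_k)$ with $\operatorname{tr}H_k\le r_{t_k}(u)+1$. Put $H_0=I$.

For the true jump $\theta$, let $k_*+1$ be the first index whose test detects it. Then $\theta^\top H_{k_*}\theta\ge1/u$.

**Alarms.** For each $k\ge1$, divide time into blocks of length $w_k=\lceil CL\rceil t_k$. Keep the cell counts of the last $2J$ complete blocks, where $J=\lceil CL\rceil$. At each block end with $2J$ blocks available, pair the $i$th stored block with the $(J+i)$th. Apply Lemma 9 with $\gamma=1$ to each pair, and apply $\psi_k$ to the result. Raise an alarm if more than $J/2$ pairs reject. Let $\widehat t$ be the earlier of $\lfloor(1-\eta)T\rfloor$ and the first alarm at any level.

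Up to time $\tau$, the $J$ decisions at a block end are independent, and each rejects with probability at most $0.26$. Hoeffding's inequality and a union bound give $\widehat t\ge\tau$ with probability at least $1-1/T$.

Now put $w=w_{k_*+1}$. If $\tau\ge Jw$, then at the end of block $\lfloor\tau/w\rfloor+J$ at least $J-1$ pairs compare a pre-change block with a post-change block. Each of these rejects with probability at least $0.74$. So, with probability at least $1-1/T$, either an alarm or the forced stop has occurred by time $\tau+Jw$. If $\tau<Jw$, then $T<Jw/\eta$. In both cases, with probability at least $1-2/T$,

$$\tau\le\widehat t\le\tau+C_\eta L^22^{k_*}u.\tag{7}$$

**Sketches.** For $0\le k<K$, put $q_k=\lceil\operatorname{tr}H_k+CL\rceil$ and $F_k=q_k^{-1/2}\Gamma_kH_k^{1/2}$. Here $\Gamma_k$ is a $q_k\times d$ standard Gaussian matrix drawn from the seed.

The Chevet–Gordon inequality (Gordon, 1985) gives $\mathbb E\|\Gamma_kH_k^{1/2}\|_{\rm op}\le\sqrt{q_k}+\sqrt{\operatorname{tr}H_k}$. By Gaussian concentration, $\|F_k\|_{\rm op}\le3$ except with probability $e^{-q_k/2}$. Replace $F_k$ by zero if this fails. Before replacement, $\|F_k\theta\|^2$ has the law of $\theta^\top H_k\theta\cdot\chi^2_{q_k}/q_k$.

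Round the coefficients with which $F_k$ acts on cell counts to multiples of $(nT)^{-C}$. With probability at least $1-1/T$, the rounded maps satisfy

$$\|F_k\|_{\rm op}\le4\ \text{ for all }k,\qquad\|F_{k_*}\theta\|\ge\frac1{2\sqrt u}.\tag{8}$$

Since $(N_b\rho)^{-1}\le u\le T$, each coordinate of a sketched partial sum can be stored exactly in $CL$ bits.

**Records.** Put $s=\lfloor\eta T/2\rfloor$, and call the multiples of $u$ in $[s,T-s]$ grid points. Maintain the running cell counts. Record $k$ holds $F_k\sum_{i\le t}X_i$ at the most recent $\lceil C_\eta L^22^k\rceil$ grid points $t$. All records are frozen after the first grid point at or beyond $\widehat t$. On (7), with a large enough constant, every record $k\ge k_*$ contains the first grid point at or beyond $\tau$. Also keep the cell counts of the first $s$ and last $s$ snapshots.

The alarms and counts use at most $CdL^3$ bits. The records use at most

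$$C_\eta L^3\sum_{k<K}2^kq_k\le C_\eta L^3\{d+K\mathcal M(u)+L\sqrt d\}\le C_\eta L^4\{\mathcal M(u)+d\}.$$

**Decoding.** Let $\mu_1,\mu_2$ be the regime means of $X_t$, and let $\widehat\mu_1,\widehat\mu_2$ be the averages over the first and last $s$ snapshots. The coordinates of $\widehat\mu_j-\mu_j$ are independent, with variance at most $1/s$ and fourth moment at most $4/s^2$. Thus $\|\widehat\mu_j-\mu_j\|^2$ has mean at most $d/s$ and variance at most $4d/s^2$. By (3) and Chebyshev's inequality,

$$\|\widehat\mu_j-\mu_j\|\le\frac1{48\sqrt u},\qquad j=1,2,\tag{9}$$

except with probability $Cdu^2/s^2\le C_\eta u/T$.

Choose the largest $k$ for which $v=F_k(\widehat\mu_2-\widehat\mu_1)$ has norm at least $1/(3\sqrt u)$. On (8) and (9) the index $k_*$ qualifies, so $k\ge k_*$. Put

$$y_i=\frac{\langle v,F_k(2X_i-\widehat\mu_1-\widehat\mu_2)\rangle}{\|v\|^2},\qquad\Phi(t)=\sum_{i\le t}y_i .$$

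Output the grid point of record $k$ that minimizes $\Phi$. If no index qualifies, output $s$.

Condition on the sketches and on the two outer segments, and assume (8) and (9). For $s<i\le T-s$, the $y_i$ are independent, identically distributed within each regime, and have variance at most $576u$. Their means are within $1/2$ of $-1$ before the change and within $1/2$ of $+1$ after it.

Let $N(t)$ be the centered version of $\Phi(t)-\Phi(\tau)$, and put

$$\Upsilon=\max_{s\le t\le T-s}\{|N(t)|-|t-\tau|/4\}.$$

Kingman (1962) shows that a centered random walk $V_j$ with i.i.d. steps of variance $\sigma^2$ has $\mathbb E\sup_{j\ge0}(V_j-\varepsilon j)\le\sigma^2/(2\varepsilon)$. Applying this to both signs and both directions from $\tau$ gives $\mathbb E\Upsilon\le Cu$. For every grid point,

$$\tfrac14|t-\tau|-\Upsilon\le\Phi(t)-\Phi(\tau)\le\tfrac74|t-\tau|+\Upsilon .$$

On (7) the record contains a point within $u$ of $\tau$, so $|\widehat\tau-\tau|\le7u+8\Upsilon$. Failures of (7)–(9) add at most $C_\eta u$ to the expected error. This proves Theorem 2. □

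**Proof of Proposition 3.** Compute $\widehat\mu_1,\widehat\mu_2$ in the first pass. In the second, minimize $\Phi$ over all grid points, with the identity in place of $F_k$. It suffices to keep the current cell counts together with the best grid point so far and its counts. The decoding analysis is unchanged. □

## C PROOF OF THE LOWER BOUND

### C.1 Proof of Proposition 7

Write $p=\rho/2$, so that $p(1-p)\ge\rho/4$. Call independent $\operatorname{Bern}(p)$ bits *null*.

**Choosing a block.** Put $t_j=\lceil T/2\rceil+j\ell$ for $0\le j\le2m$. These are permitted change locations. Let $B_j$ be the snapshots in $(t_{j-1},t_j]$. For an entirely null stream, define

$$\iota(j,a)=I(B_j;M_{t_{j+a}}\mid B_{j+1},\dots,B_{j+a},\omega).$$

By the chain rule, the terms with a given value of $j+a$ sum to at most $S$. Hence $\sum_{j=1}^m\sum_{a<m}\iota(j,a)\le2mS$. Fix $j\le m$ such that

$$\sum_{a<m}\iota(j,a)\le2S.\tag{10}$$

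**Defining the matrices.** Given $\Xi=(\Xi_0,\dots,\Xi_{m-1})$, run the algorithm with a fresh seed on the following stream.

1. The snapshots up to $t_{j-1}$ are null.
2. Draw $\alpha$ uniformly from $[0,1/2]$. Put each edge–time position of $B_j$ in a set $A$ independently with probability $\alpha$. The bits of $B_j$ in $A$ are copied from $\Xi_0$, and the others are fresh null bits.
3. Set $B_{j+a}=\Xi_a$ for $1\le a<m$.

Write $Y_i$ for the bit of $B_j$ at position $i$. Put $U_a=(M_{t_{j+a}},\omega)$, and define

$$\zeta_b=\frac1{\sqrt{\ell N_b\rho}}\sum_{i\text{ in cell }b,\ i\notin A}(Y_i-p),\qquad g_a=\mathbb E[\zeta\mid U_a,\alpha,A,\Xi],\qquad H_a=\mathbb E[g_ag_a^\top\mid\Xi].$$

Given $\Xi$, this experiment does not involve $\theta$, and $H_a$ depends only on $\Xi_0,\dots,\Xi_a$. Since $U_{a+1}$ is a function of $(U_a,\Xi)$, conditional Jensen gives

$$H_{a+1}\preceq H_a\preceq\mathbb E[\zeta\zeta^\top\mid\Xi]\preceq I.$$

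**The trace bound.** Let $\Xi\sim Q_0$, so that the constructed stream is null. Write $\mathcal C=(\alpha,A,\Xi)$. Given $B_j$ and the later blocks, $U_a$ is independent of $(\alpha,A,\Xi_0)$. Given $\mathcal C$, the $\zeta_b$ are independent functions of $B_j$. Therefore

$$\sum_bI(\zeta_b;U_a\mid\mathcal C)\le I(B_j;U_a\mid\mathcal C)\le\iota(j,a).$$

Given $\mathcal C$, each $\zeta_b$ is a sum of independent centered terms bounded by one, with total variance at most one. Hence $\mathbb E[e^{|\zeta_b|}\mid\mathcal C]\le2e$. Clip $\zeta_b$ to $[-x,x]$. The remainder has second moment at most $Ce^{-x}$. Pinsker's inequality for the clipped part gives

$$\mathbb E_0\,g_{a,b}^2\le4x^2I(\zeta_b;U_a\mid\mathcal C)+Ce^{-x}.$$

Take $x=\log(dT)$, sum over $b$ and $a$, and use (10). This proves the first part of (5).

**Retained signal.** Fix $\theta\in\Theta$ and let $\Xi\sim Q_\theta$. Let $\varphi(U_{m-1})$ be the conditional probability that $\widehat\tau<(t_{j-1}+t_j)/2$ when all remaining snapshots have mean $p+\Delta$. By Markov's inequality and the risk assumption, $\mathbb E\varphi\ge3/4$ if $B_j$ is post-change, and $\mathbb E\varphi\le1/4$ if $B_j$ is null.

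For a fixed set $A$, let $\mathbb E_A$ denote expectation in the experiment above given $A$ and $\Xi$. Put

$$h(A)=\mathbb E_A\varphi,\qquad\partial_i(A)=\frac{\mathbb E_A[\varphi\,(Y_i-p)]}{p(1-p)}\quad(i\notin A).$$

Both depend on $\Xi_0$ only through its bits in $A$. A function of one bit is affine, so

$$h(A\cup\{i\})-h(A)=(\Xi_{0,i}-p)\,\partial_i(A).$$

Bessel's inequality and $\operatorname{Var}\varphi\le1/4$ give $\sum_{i\notin A}\partial_i(A)^2\le1/\rho$.

Give each position an independent uniform clock $\alpha_i\in[0,1]$, and put $A_\alpha=\{i:\alpha_i<\alpha\}$. Conditioning on each clock in turn shows that, for any functions $f_i$,

$$\mathbb E\sum_{i\in A_{1/2}}f_i(A_{\alpha_i})=\int_0^{1/2}\frac1{1-\alpha}\,\mathbb E\sum_{i\notin A_\alpha}f_i(A_\alpha)\,d\alpha,\tag{11}$$

where the expectations are over the clocks.

Add the positions in clock order. Writing $\Delta_i$ for the jump on the edge of position $i$, we obtain

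$$h(A_{1/2})-h(\emptyset)=V^*+\sum_{i\in A_{1/2}}(\Xi_{0,i}-p-2\Delta_i)\,\partial_i(A_{\alpha_i}),\qquad V^*=\sum_{i\in A_{1/2}}2\Delta_i\,\partial_i(A_{\alpha_i}).$$

Given the clocks and $\Xi_1,\dots,\Xi_{m-1}$, the centered sum is a martingale. Each $\Xi_{0,i}$ has variance at most $\rho$. By (11) and the Bessel bound, this martingale has second moment at most $\log2\le1$. The left side lies in $[-1,1]$, so $\mathbb E(V^*)^2\le4$.

With $A=A_{1/2}$, the bits of $B_j$ are independent with means $p+\Delta_i$. With $A=\emptyset$ they are null. Hence $\mathbb EV^*\ge1/2$.

Put $V=\mathbb E[V^*\mid\Xi]$. Then $\mathbb EV\ge1/2$ and $\mathbb EV^2\le4$. Cauchy–Schwarz gives $1/2\le1/4+2\,Q_\theta\{V\ge1/4\}^{1/2}$, so

$$Q_\theta\{V\ge1/4\}\ge1/64.$$

Finally, $\sum_{i\notin A}\Delta_i(Y_i-p)=\rho\sqrt\ell\,\langle\theta,\zeta\rangle$. By (11),

$$V=\int_0^{1/2}\frac{2\rho\sqrt\ell}{(1-\alpha)p(1-p)}\,\mathbb E[\varphi\,\langle\theta,\zeta\rangle\mid\alpha,\Xi]\,d\alpha .$$

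Because $\varphi$ is a function of $U_{m-1}$, we may replace $\zeta$ by $g_{m-1}$. The coefficient is at most $16\sqrt\ell$, so

$$|V|\le8\sqrt\ell\;\mathbb E\big[|\langle\theta,g_{m-1}\rangle|\,\big|\,\Xi\big]\le8\sqrt{\ell\,\theta^\top H_{m-1}\theta}.$$

This proves the second part of (5). □

### C.2 Proof of Proposition 8

**Lemma 10** (Relative Chernoff bounds)**.** *Let $\widehat V$ be the average of $J$ independent copies of a $d\times d$ random matrix $V$ with $0\preceq V\preceq G$, where $G$ is fixed. Let $0<\varepsilon<1$. With probability at least $1-de^{-x}$,*

$$\widehat V\preceq(1+\varepsilon)\,\mathbb EV+\frac x{\varepsilon J}G.$$

*For each fixed $v$, with probability at least $1-e^{-x}$,*

$$v^\top\widehat Vv\ge(1-\varepsilon)\,v^\top(\mathbb EV)v-\frac x{\varepsilon J}v^\top Gv.$$

*Proof.* Conjugating by $G^{-1/2}$ on the range of $G$ reduces the first claim to $G=I$. Then

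$$\log\mathbb Ee^{\varepsilon V}\preceq(e^\varepsilon-1)\mathbb EV\preceq\varepsilon(1+\varepsilon)\mathbb EV.$$

For a fixed symmetric $A$ and a random symmetric $X$, Tropp (2012, Corollary 3.3) gives $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$. Iterating yields $\mathbb E\operatorname{tr}\exp[\varepsilon J\{\widehat V-(1+\varepsilon)\mathbb EV\}]\le d$. Markov's inequality proves the first claim. The second follows from $\mathbb Ee^{-\varepsilon\xi}\le\exp\{-\varepsilon(1-\varepsilon)\mathbb E\xi\}$ for scalar $\xi\in[0,1]$. □

**A backward recursion.** Put $\varepsilon=1/(2K)$ and $\beta=(1+\varepsilon)/(1-\varepsilon)$, so that $\beta^K\le3$. Define

$$\Lambda_k=\sum_{l=k}^K\beta^{l-k}2^{l-K}\,\mathbb E_0[G_l\mid Z_{\le k}],$$

where the conditional expectation integrates the later variables under $Q_0$. Then $\Lambda_K=G_K$ and $\Lambda_0\preceq3\overline G$. Moreover,

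$$\Lambda_{k-1}=\beta\,\mathbb E_0[\Lambda_k\mid Z_{<k}]+2^{k-1-K}G_{k-1},\qquad0\preceq\Lambda_k\preceq6G_{k-1}.\tag{12}$$

The last inequality uses that the $G_k$ decrease.

**The rule.** Draw one path $Z_1,\dots,Z_K$. For each $k$, draw $J_k=\lceil96Kx2^{K-k}\rceil$ fresh copies of $Z_k$. Let $\widehat\Lambda_k$ be the average of $\Lambda_k$ over these copies, with $Z_{<k}$ held at the path values. Reject unless, for every $k$,

$$\widehat\Lambda_k\preceq(1+\varepsilon)\,\mathbb E_0[\Lambda_k\mid Z_{<k}]+\frac{6x}{\varepsilon J_k}G_{k-1}.\tag{13}$$

By (12) and Lemma 10, the rejection probability under $Q_0$ is at most $Kde^{-x}$.

**Behavior under $Q_\theta$.** Call $k$ *bad* if

$$\mathbb E_\theta[\theta^\top\Lambda_k\theta\mid Z_{<k}]>\theta^\top\Lambda_{k-1}\theta .$$

This event is determined by $Z_{<k}$. Condition on a path with a bad index, and let $k$ be the first one. With probability at least $1-e^{-x}\ge1/2$, the second bound of Lemma 10 holds for $\widehat\Lambda_k$ with $v=\theta$. If (13) held as well, we would have

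$$\mathbb E_\theta[\theta^\top\Lambda_k\theta\mid Z_{<k}]\le\beta\,\mathbb E_0[\theta^\top\Lambda_k\theta\mid Z_{<k}]+\frac{12x}{\varepsilon(1-\varepsilon)J_k}\,\theta^\top G_{k-1}\theta .$$

The last coefficient is at most $2^{k-1-K}$. By (12), this contradicts badness. Hence

$$Q_\theta\{\text{some index is bad}\}\le2\,Q_\theta\{\text{reject}\}.$$

Stop the process $\theta^\top\Lambda_k\theta$ just before its first bad index. The stopped process is a nonnegative supermartingale under $Q_\theta$, and it ends at $\theta^\top G_K\theta$ if no index is bad. Markov's inequality gives

$$Q_\theta\{\theta^\top G_K\theta\ge y,\ \text{no index is bad}\}\le\frac{\theta^\top\Lambda_0\theta}y\le\frac{3\,\theta^\top\overline G\theta}y .$$

Adding the two bounds proves (6). □

### C.3 Proof of Theorem 4

Put $\ell=\lfloor2^{-20}u\rfloor$. By (3), $\ell\ge2^{-21}u$ and $\ell N_{\min}\rho\ge1$. Suppose the risk is at most $2^{-24}u\le\ell/8$.

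Let $m=2^{K-1}$ satisfy $m\ell\le c_\eta T$, and take the matrices of Proposition 7. Set $Z_1=\Xi_0$ and $G_1=H_0$. For $2\le k\le K$, set

$$Z_k=(\Xi_a:2^{k-2}\le a<2^{k-1}),\qquad G_k=H_{2^{k-1}-1}.$$

Apply Proposition 8 with $x=\log(10^4Kd)$, and put $H=\overline G/2\preceq I$. Since the $H_a$ decrease,

$$\operatorname{tr}H\le2^{-K}\Big(d+4\sum_{a<m}\mathbb E_0\operatorname{tr}H_a\Big)\le\frac{C(d+L^2S)}m .$$

Combine (5) with (6) at $y=2^{-10}/\ell$. For every $\theta\in\Theta$, either the rule rejects with probability at least $1/256$, or

$$\theta^\top H\theta\ge2^{-20}/\ell\ge1/u.$$

We next turn the rule into a test. Since $K,x\le CL$, the copies of $Z_2,\dots,Z_K$ use at most $CL^3m\ell$ snapshots. The copies of $Z_1$ consist of at most $CL^2m\ell$ snapshots with doubled jump. Lemma 9 with $\gamma=2$ generates all of them from $CL^3m\ell$ ordinary snapshots, the null sample being simulated.

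The resulting rule has null rejection probability at most $2\cdot10^{-4}$. Its power is at least $1/300$ whenever $\theta^\top H\theta<1/u$. Repeat it 500 times and reject if any repetition does. The level is at most $1/4$, and the power at those jumps is at least $1-e^{-5/3}>3/4$. Thus, for a universal $C_0\ge1$,

$$r_t(u)\le\frac{C(d+L^2S)}m\qquad\text{whenever }t\ge C_0L^3mu.\tag{14}$$

It remains to bound $t\,r_t(u)/u$ for every $t$. By Proposition 1(a), it vanishes for $t\ge Cu\sqrt d$, and it is at most $C_0L^3d$ for $t<C_0L^3u$. For any other $t$, let $m$ be the largest power of two with $C_0L^3mu\le t$. Then $m\ell\le Cu\sqrt d\le c_\eta T$ by (3), and (14) gives

$$\frac tu\,r_t(u)\le CL^3(d+L^2S).$$

Hence $\mathcal M(u)\le CL^5(S+d)$. □

## D STRUCTURAL PROOFS

### D.1 From memory bounds to error bounds

With baseline $\rho/2$, one snapshot has $\mathrm{KL}(P_\theta^1\|P_0^1)\le4\kappa^2$. Comparing two locations $\lfloor c/\kappa^2\rfloor$ apart gives $\mathfrak R(S)\ge c/\kappa^2$ for every $S$ under the hypotheses of either corollary. Condition (4) implies the second condition of (3) whenever $u\ge\kappa^{-2}$.

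Suppose that, for some $W_0>0$ and $u_0\in(0,\infty]$,

$$\mathcal M(u)\ge\frac{c\,dW_0}{u^2\kappa^2}\qquad\text{for }\kappa^{-2}\le u\le u_0/6.\tag{15}$$

Let $S\ge d$, put

$$v=\min\left\{u_0,\ \kappa^{-2}+\sqrt{\frac{dW_0}{SL^5\kappa^2}}\right\},$$

and assume $T\ge C_\eta dv$. We claim that $\mathfrak R(S)\ge cv$.

Take $u=\lfloor c_1v\rfloor$ with $c_1\le1/6$ small. If $u<\kappa^{-2}$, the two-point bound suffices. Otherwise $u\le2c_1\sqrt{dW_0/(SL^5\kappa^2)}$, and (15) gives $\mathcal M(u)\ge cSL^5/(4c_1^2)$. For small $c_1$, Theorem 4 gives $\mathfrak R(S)\ge cu$. This proves the claim.

### D.2 Proof of Corollary 5

The second row is a case of the first, up to constants. The third row is the fourth with $k=n$.

*Upper bound.* In the first row, Proposition 1(a) detects all jumps on $Cz_*/\kappa^2$ snapshots. In the last two rows, $\log|\Theta|\le Cz_*L$. The Hellinger affinity of $P_\theta^t$ and $P_0^t$ is at most $e^{-ct\kappa^2}$. Rejecting when some likelihood ratio exceeds one therefore gives a test that detects all jumps on $CLz_*/\kappa^2$ snapshots. Proposition 1(b) gives $\mathcal M(\lceil u_S\rceil)\le CLS$. Now apply Theorem 2.

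*Lower bound.* In the first row, use independent uniform signs $\theta_b=\pm\kappa/\sqrt d$. In the last two, use the uniform prior. In each case $\mathbb E\theta\theta^\top=\kappa^2I/d$.

Put $p=\rho/2$ and $z=t\kappa^2\rho/\{p(1-p)\}\le4t\kappa^2$. For independent draws $\theta,\theta'$ from a prior $\pi$,

$$1+\chi^2(\mathbb E_\pi P_\theta^t\,\|\,P_0^t)=\mathbb E\prod_e\Big(1+\frac{\Delta_e\Delta_e'}{p(1-p)}\Big)^t\le\mathbb E\exp\big(z\langle\theta,\theta'\rangle/\kappa^2\big).$$

We bound the right side in each case.

- For independent signs it equals $\cosh(z/d)^d\le e^{z^2/(2d)}$.
- For two communities on a fixed set of $k$ vertices, $\langle\theta,\theta'\rangle/\kappa^2\le2\langle\sigma,\sigma'\rangle^2/k^2$. For $z<k/4$ the right side is at most $(1-4z/k)^{-1/2}$. Averaging over the vertex set cannot increase total variation.
- For $k$ hidden edges, the overlap of the two supports is hypergeometric. Comparison with sampling with replacement (Hoeffding, 1963) gives the bound $[1+(k/D)\{\cosh(z/k)-1\}]^k\le e^{z^2/D}$ for $z\le k$. Here $k^2\le3D$.

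In every case the total variation is at most $1/4$ at $t=\lfloor cz_*/\kappa^2\rfloor$. Proposition 1(c) gives $r_t(u)\ge d/(3u\kappa^2)$. This is (15) with $W_0=z_*/\kappa^2$ and $u_0=\infty$. □

### D.3 Proof of Corollary 6

*Upper bound.* Put $u=\lceil u_S\rceil$. If the first term defines $u_S$, Proposition 1(a) with $\Pi=\Pi_{\deg}$ gives $\mathcal M(u)\le Cn^{3/2}\le CS$. Otherwise Proposition 1(b) gives $\mathcal M(u)\le S$. Apply Theorem 2.

*Lower bound.* Let $\pi$ be uniform on $\Theta$. The event attaining $\mathrm{TV}(\mathbb E_\pi P_\theta^t,P_0^t)$ can be taken invariant under relabeling, so it has the same probability under every $\theta\in\Theta$. If this distance exceeds $1/4$, a constant number of repetitions detects all of $\Theta$. The distance is therefore at most $1/4$ at $t=\lfloor cW\rfloor$. Pinsker's inequality gives $W\ge c/\kappa^2$, so by (4) this $t$ is comparable to $W$.

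Under vertex relabeling, $\mathbb R^D$ splits into three pairwise non-isomorphic, absolutely irreducible subspaces of dimensions $1$, $n-1$ and $D-n$. The first two form the range of $\Pi_{\deg}$. By Schur's lemma, $\mathbb E_\pi\theta\theta^\top$ preserves each subspace and acts on it as a scalar. Hence, for $0\preceq H\preceq I$,

$$\mathbb E_\pi\theta^\top H\theta\le\kappa_{\deg}^2+\frac{\kappa^2\operatorname{tr}H}{D-n}.$$

If $u\kappa_{\deg}^2\le1/6$, Proposition 1(c) gives $r_t(u)\ge(D-n)/(6u\kappa^2)$. Since $D-n\ge D/3$, this is (15) with $W_0=W$ and $u_0=\kappa_{\deg}^{-2}$. □
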